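\documentclass[]{IEEEtran}

\usepackage[compress]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{pf}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ch}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LDP}{{\rm LDP}_{\epsilon}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Coin-Tossing Proof of Sample Complexity Bounds for Scalar Parameter Estimation Under Quantum Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Farokhi's theorem that $\Theta(\alpha^{-1}\epsilon^{-2})$ copies of a qubit are necessary and sufficient for estimating a scalar parameter with variance $\alpha$ under quantum local differential privacy with small budget $\epsilon$. Privacy allows each released copy to be simulated, to first order in the parameter, by one coin toss. The lower bound is then a single application of the Cauchy--Schwarz inequality, and the upper bound is the variance of a sample mean. The proof starts from the definitions and uses neither quantum Fisher information nor any quantum divergence. It improves the lower bound by a factor of more than $16$, which makes the leading constant exact as $\epsilon\to0$, and it removes a hypothesis that excluded pure states. It also extends to qudits.
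\end{abstract}

\section{Introduction}
Differential privacy~\cite{dwork} limits how much the distribution of a released output can depend on one person's data. In its local form, every sample is randomized before the analyst sees it. Accuracy must then be bought with more samples, typically by a factor of order $\epsilon^{-2}$ when the privacy budget $\epsilon$ is small~\cite{duchi}. Barnes, Chen, and \"Ozg\"ur~\cite{barnes} derived this factor by bounding the Fisher information of a randomized sample.

In the quantum version~\cite{hirche,angrisani}, the samples are copies of a state and the randomizer is a quantum channel. Farokhi~\cite[Theorem~1]{farokhi} established the $\epsilon^{-2}$ law for a scalar parameter encoded in a qubit. That proof expresses privacy through the hockey-stick divergence and evaluates the divergence by cases to get a condition on Bloch vectors. It tests the condition on three pairs of vectors, inserts the results in the Bloch formula for the quantum Fisher information, and invokes the quantum Cram\'er--Rao bound and its attainability~\cite{braunstein}. A recent report~\cite[Sec.~10.30.42]{laif} announces dimension-free bounds, again by way of the quantum Fisher information.\footnote{We rely on the summary in~\cite{laif} and have not examined the proof, which is kept in a separate repository.} Related results include the largest Fisher information for a private pair of states~\cite{warsi} and bounds for estimating observables, obtained from private hypothesis testing~\cite{nuradha}. Shi~\cite{shi} gives a short variance bound for a Pauli observable, using the scores of independent measurement outcomes at the maximally mixed state.

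This paper proves Farokhi's theorem directly, for every differentiable family of qubit states and every joint measurement of the copies. A private channel returns a valid state even when its input lies outside the Bloch ball, up to a radius of about $2/\epsilon$. We can therefore push each copy a distance of order $1/\epsilon$ forwards or backwards along the tangent of the family, according to a fair coin. The pushes cancel on average, so the error of the estimator is unchanged. However, an unbiased estimator must be correlated with them, and this forces its error to be large.

Both ingredients have precedents. Extrapolating two private outputs to obtain new states is the device by which Kairouz, Oh, and Viswanath~\cite{kairouz} reduce a private pair of distributions to randomized response. Its quantum form is due to Yoshida and Hayashi~\cite{yh}; see also the proof of~\cite[Theorem~1.6]{yoshida}. Replacing a family by a mixture of two points on its tangent line is Matsumoto's reverse estimation~\cite{matsumoto}, in the form known as classical simulation in quantum metrology~\cite{dkg}. Our last step is the one in the textbook proof of the classical Cram\'er--Rao inequality. The contribution here is to notice that the first device supplies the two points needed by the second, and that together they replace every intermediate result listed above, including the quantum Cram\'er--Rao bound. No cited result is used in the proofs.

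Section~\ref{sec:prelim} fixes the setting and proves the only lemma. Section~\ref{sec:results} proves the theorem and records two by-products. Section~\ref{sec:conc} concludes.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Density Operators}
A state, or density operator, on a finite-dimensional Hilbert space $\Hs$ is a positive semi-definite operator of trace one. A channel is a completely positive, trace-preserving linear map on the operators on $\Hs$. We write $A\preceq B$ if $B-A$ is positive semi-definite. When $\dim(\Hs)=2$, let $\hat\sigma$ be the triple of Pauli matrices and put
\begin{align*}
\rho(w):=\tfrac12(I+w\cdot\hat\sigma)\qquad\text{for every }w\in\R^3.
\end{align*}
The eigenvalues of $\rho(w)$ are $(1\pm\|w\|_2)/2$, and the qubit states are the operators $\rho(w)$ with $\|w\|_2\le1$.

\subsection{Unbiased Estimators}
Let $\rho_\mu$ be a differentiable family of states with real parameter $\mu$. For qubits, we write $\rho_\mu=\rho(\omega_\mu)$. Accuracy is assessed at a fixed value $\mu=\lambda$, and $\partial_\lambda$ denotes the derivative there.

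Given a channel $\Ch$, an estimator is any measurement of $\Ch(\rho_\mu)^{\otimes N}$ with a real outcome $\hat\lambda$. It is \emph{locally unbiased} if its mean, as a function of $\mu$, has value $\lambda$ and derivative $1$ at $\mu=\lambda$. This class includes every estimator that is unbiased in a neighborhood of $\lambda$; see Remark~\ref{rem:conventions}.

Let $m(\Gamma)$ denote the mean of $\hat\lambda-\lambda$ when the measured state is $\Gamma$. By the Born rule, $m$ is linear.\footnote{Its domain is the span of the states for which the mean exists. This space is finite-dimensional, so $m$ commutes with differentiation and no regularity assumption is needed.} Hence a locally unbiased estimator satisfies
\begin{align}\label{eqn:unbiased}
m\big(\partial_\lambda[\Ch(\rho_\lambda)^{\otimes N}]\big)=1.
\end{align}

\subsection{Quantum Differential Privacy}
Throughout, $\epsilon>0$ and
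\begin{align*}
R:=\frac{e^\epsilon+1}{e^\epsilon-1}>1.
\end{align*}

\begin{definition}
The set $\LDP$ of $\epsilon$-locally differentially private channels consists of those $\Ch$ with $\tr(M\Ch(\rho))\le e^\epsilon\tr(M\Ch(\sigma))$ for all states $\rho,\sigma$ and all $0\preceq M\preceq I$.
\end{definition}

Letting $M$ range over the rank-one projectors shows that this is the same as
\begin{align}\label{eqn:ldp}
\Ch(\rho)\preceq e^\epsilon\Ch(\sigma)\qquad\text{for all states }\rho,\sigma.
\end{align}

\begin{lemma}\label{lem:ball}
Let $\dim(\Hs)=2$ and $\Ch\in\LDP$. Then $\Ch(\rho(w))$ is a state whenever $\|w\|_2\le R$.
\end{lemma}

\begin{pf}
The operators $\rho(\pm w/R)$ are states, and
\begin{align*}
\rho(w)=\frac{e^\epsilon\rho(w/R)-\rho(-w/R)}{e^\epsilon-1}.
\end{align*}
So $\Ch(\rho(w))\succeq0$ by~\eqref{eqn:ldp}, and its trace is one.
\end{pf}

\section{Parameter Estimation Sample Complexity}\label{sec:results}

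\begin{definition}[Sample Complexity]
For $\alpha>0$, let $N_\alpha(\Ch)$ be the least $N$ for which some locally unbiased estimator on $\Ch(\rho_\lambda)^{\otimes N}$ has $\E\{(\hat\lambda-\lambda)^2\}\le\alpha$. If there is no such $N$, set $N_\alpha(\Ch)=\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\dim(\Hs)=2$ and $s:=\|\partial_\lambda\omega_\lambda\|_2>0$. Then
\begin{align}\label{eqn:main}
\frac{4}{\alpha s^2(e^\epsilon-1)^2}
\le\inf_{\Ch\in\LDP}N_\alpha(\Ch)
\le\left\lceil\frac{(e^\epsilon+1)^2}{\alpha s^2(e^\epsilon-1)^2}\right\rceil.
\end{align}
In particular, as $\epsilon\to0$, both bounds are $(4+o(1))/(\alpha s^2\epsilon^2)$ and the sample complexity is $\Theta(\alpha^{-1}\epsilon^{-2})$.
\end{theorem}

\begin{pf}
\textit{Lower bound.} Take $\Ch\in\LDP$ and a locally unbiased estimator on $N$ copies with variance at most $\alpha$. Put
\begin{align*}
\tau=\Ch(\rho_\lambda),\quad \tau'=\Ch(\partial_\lambda\rho_\lambda),\quad
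h=\frac{R-1}{s}=\frac{2}{s(e^\epsilon-1)}.
\end{align*}
Since $\|\omega_\lambda\pm h\,\partial_\lambda\omega_\lambda\|_2\le1+hs=R$, Lemma~\ref{lem:ball} shows that $\tau\pm h\tau'$ are states.

Toss independent fair coins $X_1,\dots,X_N\in\{-h,h\}$, let $S$ be their sum, and run the estimator on the state
\begin{align*}
\Gamma=(\tau+X_1\tau')\otimes\dots\otimes(\tau+X_N\tau').
\end{align*}
We have $\E\{\tau+X_i\tau'\}=\tau$ and $\E\{X_i(\tau+X_i\tau')\}=h^2\tau'$. Independence and the product rule therefore give
\begin{align*}
\E\{\Gamma\}=\Ch(\rho_\lambda)^{\otimes N},\qquad
\E\{S\,\Gamma\}=h^2\,\partial_\lambda[\Ch(\rho_\lambda)^{\otimes N}].
\end{align*}
By the first identity, $\hat\lambda$ has the same distribution as before, so $\E\{(\hat\lambda-\lambda)^2\}\le\alpha$. By the second identity, \eqref{eqn:unbiased}, and the Cauchy--Schwarz inequality,
\begin{align*}
h^2=\E\{S\,m(\Gamma)\}=\E\{S(\hat\lambda-\lambda)\}\le\sqrt{Nh^2\cdot\alpha}.
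\end{align*}
Thus $N\ge h^2/\alpha$, which is the lower bound.

\textit{Upper bound.} As in~\cite{farokhi}, take the depolarizing channel $\Ch(\rho(w))=\rho(w/R)$, which keeps its input with probability $1/R$ and otherwise outputs $I/2$. Every output state lies between $I/(e^\epsilon+1)$ and $e^\epsilon I/(e^\epsilon+1)$, so~\eqref{eqn:ldp} holds.

Let $n=\partial_\lambda\omega_\lambda/s$ and measure $n\cdot\hat\sigma$ on each copy. The outcomes are independent signs with mean $n\cdot\omega_\mu/R$. With $\bar Y$ denoting their average, set
\begin{align}\label{eqn:estimator}
\hat\lambda=\lambda+(R\bar Y-n\cdot\omega_\lambda)/s.
\end{align}
Its mean is $\lambda+n\cdot(\omega_\mu-\omega_\lambda)/s$, so it is locally unbiased. Its variance at $\lambda$ is
\begin{align}\label{eqn:variance}
\frac{R^2-(n\cdot\omega_\lambda)^2}{Ns^2},
\end{align}
which is at most $\alpha$ once $N\ge R^2/(\alpha s^2)$.
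\end{pf}

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{farokhi}. That result assumes $\omega_\lambda\cdot\partial_\lambda\omega_\lambda\ne0$, which implies $s>0$. It has the same upper bound, read as in Remark~\ref{rem:conventions}, and the lower bound $C_1/(\alpha(e^\epsilon-1)^2)$, where
\begin{align*}
C_1=\frac1{s^2}\left(4+\frac{s^2}{4(\omega_\lambda\cdot\partial_\lambda\omega_\lambda)^2}\right)^{-1}<\frac1{16}\cdot\frac{4}{s^2}.
\end{align*}
Families of pure states violate that assumption and are handled separately in~\cite[Theorem~2]{farokhi}, for unital channels and $\epsilon<1/2$. The proof above covers them with no such restrictions.

\begin{remark}\label{rem:conventions}
We have made explicit two conventions that are implicit in~\cite{farokhi}. Neither weakens the lower bound, and the upper bound is false without them.

First, the proof in~\cite{farokhi} solves for $N$ as a real number, so its upper bound is printed without the ceiling. Rounding is needed in general, because the unrounded expression drops below one for large $\alpha$. When $\alpha\le(n\cdot\omega_\lambda)^2/s^2$, the slack in~\eqref{eqn:variance} absorbs the rounding. Under the hypothesis of~\cite{farokhi}, we thus also obtain the unrounded bound for all small $\alpha$ and every $\epsilon$.

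Second, the upper bound in~\cite{farokhi} comes from attaining the quantum Cram\'er--Rao bound, which in general is possible only with a locally unbiased estimator tuned to $\lambda$. Unbiasedness on an interval may be impossible. For example, if $\omega_\mu=(0,0,\frac12\sin\mu)$, the mean of any estimator is a polynomial in $\sin\mu$ and cannot equal $\mu$ on an interval. If $\omega_\mu$ is affine in $\mu$, the estimator~\eqref{eqn:estimator} does not depend on $\lambda$ and is unbiased everywhere.
\end{remark}

\begin{remark}
A reader who grants the quantum Cram\'er--Rao bound can skip the coins. That bound says $N\alpha\ge1/\tr(\tau L^2)$, where $L$ is Hermitian and $\tau'=(L\tau+\tau L)/2$. If $L\psi=\ell\psi$, then
\begin{align*}
0\le\langle\psi|(\tau\pm h\tau')|\psi\rangle=(1\pm h\ell)\langle\psi|\tau|\psi\rangle.
\end{align*}
So $|\ell|\le1/h$ whenever $\langle\psi|\tau|\psi\rangle>0$, and $\tr(\tau L^2)\le1/h^2$.
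\end{remark}

The remaining two results are by-products. The proof of $N\ge h^2/\alpha$ used only that the coins are independent, have mean zero and variance $h^2$, and make each $\tau+X_i\tau'$ a state. Using both ends of the admissible tangent segment, as in~\cite{dkg}, gives a sharper bound.

\begin{corollary}\label{cor:chord}
In the setting of Theorem~\ref{thm:main}, with $n=\partial_\lambda\omega_\lambda/s$,
\begin{align*}
\left\lceil\frac{R^2-\|\omega_\lambda\|_2^2}{\alpha s^2}\right\rceil
\le\inf_{\Ch\in\LDP}N_\alpha(\Ch)
\le\left\lceil\frac{R^2-(n\cdot\omega_\lambda)^2}{\alpha s^2}\right\rceil.
\end{align*}
\end{corollary}

\begin{pf}
Since $\|\omega_\lambda\|_2<R$, the equation $\|\omega_\lambda+x\,\partial_\lambda\omega_\lambda\|_2^2=R^2$ has a positive and a negative root. Let $X_i$ take these two values, with the probabilities that make its mean zero. Then $\tau+X_i\tau'$ is a state by Lemma~\ref{lem:ball}, and averaging the equation gives $\E\{X_i^2\}=(R^2-\|\omega_\lambda\|_2^2)/s^2$. The lower bound follows as before, with this variance in place of $h^2$. The upper bound follows from~\eqref{eqn:variance}.
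\end{pf}

The two bounds agree for every $\epsilon$ when $\omega_\lambda$ is a multiple of $\partial_\lambda\omega_\lambda$. For mixed states, the lower bound remains of order $1/\alpha$ as $\epsilon\to\infty$, whereas the one in~\cite{farokhi} tends to zero.

For qudits,~\cite{farokhi} gives the upper bound $\mathcal{O}(d\alpha^{-1}\epsilon^{-2})$, and dimension-free bounds are announced in~\cite{laif}. The same coins yield bounds of the latter kind.

\begin{proposition}\label{prop:qudit}
Let $\dim(\Hs)=d\ge2$ and $s:=\tr|\partial_\lambda\rho_\lambda|>0$. Then~\eqref{eqn:main} holds.
\end{proposition}

\begin{pf}
Splitting the traceless operator $\partial_\lambda\rho_\lambda$ into positive and negative parts gives $\partial_\lambda\rho_\lambda=\frac s2(\sigma_+-\sigma_-)$ for states $\sigma_\pm$. With $h=2/(s(e^\epsilon-1))$,
\begin{align*}
\rho_\lambda\pm h\,\partial_\lambda\rho_\lambda
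=\frac{e^\epsilon\big[(1-e^{-\epsilon})\rho_\lambda+e^{-\epsilon}\sigma_\pm\big]-\sigma_\mp}{e^\epsilon-1}.
\end{align*}
The bracket is a state, so $\tau\pm h\tau'$ are states by~\eqref{eqn:ldp}. The lower bound follows as in Theorem~\ref{thm:main}.

For the upper bound, we apply randomized response to a measurement, as in~\cite{angrisani,nuradha}. Let $Z$ equal $1$ on the support of $\sigma_+$ and $-1$ on its orthogonal complement, so that $\tr(Z\,\partial_\lambda\rho_\lambda)=s$. The channel measures $Z$, flips the sign with probability $1/(e^\epsilon+1)$, and stores the result $Y$ in one of two orthogonal states. Each value of $Y$ has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$, so~\eqref{eqn:ldp} holds. The mean of $Y$ is $\tr(Z\rho_\mu)/R$. Hence $\hat\lambda=\lambda+(R\bar Y-\tr(Z\rho_\lambda))/s$ is locally unbiased, with variance at most $R^2/(Ns^2)$.
\end{pf}

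\section{Conclusions}\label{sec:conc}
Both halves of Farokhi's theorem are governed by the radius $R=(e^\epsilon+1)/(e^\epsilon-1)$. Every private channel maps the ball of radius $R$ to states, and a coin toss turns this fact into the lower bound. Shrinking the Bloch ball by the factor $R$ is private, and a sample mean turns this fact into the upper bound. It would be interesting to see whether random pushes in several directions give equally short proofs of sharp bounds for several parameters.

\end{document}
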